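\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tikz,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{prob}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\RA}{\mathcal{C}_{\K,\G}}
\newcommand{\VM}{V^{\mathrm{M}}}
\newcommand{\Hi}{\mathsf{Hi}}
\newcommand{\Lo}{\mathsf{Lo}}

\title{One decision state makes Markov control\\ under a reach-avoid constraint undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under a reach-avoid chance constraint, an optimal controller needs to know whether the specification has already been decided. Ni and Kamgarpour demonstrate this on a six-state system with a single decision state, where Markov policies lose reward. We ask how much of such a loss remains when the Markov controller is given more time, so that it can store the missing information in the plant. We show that the answer cannot be computed, even for the same six states with one added corridor leading back to the decision state. For every probabilistic automaton of value $v>0$, we construct such a system whose limiting loss is exactly a prescribed multiple of $1-v$. For a required success probability $\delta$, the loss lies in $[0,1-\delta]$, and no algorithm can distinguish loss $0$ from loss at least $1-\delta-\varepsilon$. With the augmented state, the limiting optimal value is given by a linear program. As a consequence, the value of a probabilistic automaton remains inapproximable when only two of its states respond to the input, and two is the least possible number.
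\end{abstract}

\section{Introduction}
A reach-avoid chance constraint asks a stochastic system to arrive at a goal, without leaving a safe set, with probability at least $\delta$. When a reward is optimized under this constraint, the best action depends on the past, because a trajectory that has already failed has nothing left to protect. Ni and Kamgarpour \cite[Example 2.3]{ni} make this concrete. In their example a safe path and an unsafe path merge at the only state where a decision is taken, and a Markov policy has to treat them alike.

The standard remedy is to add a flag to the state that records the status of the specification. This leads to dynamic programming \cite{schmid23}, linear programming \cite{schmid24} and policy gradient methods \cite{ni}. Recent work extends the augmentation to infinite horizons \cite{cordiano} and to costs counted only on safe trajectories \cite{schmid26}. Other methods keep the original state and accept a conservative policy \cite{ono}. However, these works do not determine how much the \emph{best} Markov policy loses. We call this loss the \emph{price of Markov policies}.

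A Markov policy does have a clock. If it can return to a decision state, it may arrange for safe and failed trajectories to arrive there at different times. The plant then serves as its memory, much as it serves as a channel in Witsenhausen's problem \cite{wits}. This raises our question: \emph{to what extent can a longer horizon replace the flag?}

For a fixed horizon, optimizing Markov policies is NP-complete under partial observation \cite{mundhenk} and $\exists\mathbb{R}$-complete with several environments \cite{bovy}. For unbounded horizons, the value of a probabilistic automaton, or blind Markov decision process (MDP), cannot be approximated \cite{condon,madani,gimbert,fijalkow}. The exact threshold problem is undecidable even in fixed dimension \cite{blondel,rote}, and undecidability carries over to distributional reachability \cite{tsai}. However, these reductions rely on a model that forces one action on many states at once. In our problem the state is fully observed, and the policy chooses separately at each state and time. If there is only one decision state, there are no two states on which to force a common action.

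We show that one decision state is nevertheless enough. The states of an automaton are represented by time slots. Safe and failed trajectories together fill almost all slots, in two interlocking patterns. A policy that keeps them apart must then use the same letter of the automaton throughout each block of slots. The patterns are synchronization markers in the spirit of comma-free codes \cite{golomb}. We also borrow from Freivalds \cite{freivalds} and Condon and Lipton \cite{condon} the idea of repeating a test that is only rarely conclusive.

The paper makes three contributions.
\begin{enumerate}
\item We realize the value of any probabilistic automaton exactly, up to an affine map, as the limiting price in a system with one decision state (see Theorem \ref{thm:main}).
\item We deduce that no algorithm improves on the trivial bounds for this price, and that no learning algorithm finds near-optimal Markov policies when the horizon is free (see Corollary \ref{cor:undec}). Such policies can be computed if the controller cannot wait safely forever (see Proposition \ref{prop:basic}).
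\item We strengthen the inapproximability theorem of \cite{condon,gimbert,fijalkow} to automata whose transition matrices differ in only two rows, which is optimal (see Corollary \ref{cor:rows}). We know of no earlier result under this restriction.
\end{enumerate}
Section \ref{sec:problem} defines the price. Section \ref{sec:construction} gives the construction, and Section \ref{sec:analysis} analyzes it, with the technical arguments deferred to the appendix. Section \ref{sec:conclusion} lists open questions.

\subsection{Notation}
We write $[m]=\{0,\dots,m\}$. Intervals of times and positions consist of integers, and $B+S=\{B+j:j\in S\}$. The indicator of a set $F$ is $\mathbf{1}_F$, and $\Sigma^*$ is the set of finite words over $\Sigma$. Inequalities between vectors are entrywise.

\section{Problem formulation}\label{sec:problem}
An instance consists of an MDP with states $\St$, actions $\A$, a time-invariant kernel $P$ and an initial state, together with a safe set $\K$, a goal set $\G\subset\K$, a terminal reward $r:\St\to[0,1]$ and a threshold $\delta\in(0,1)$. For a horizon $H$, the reach-avoid event is
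\[
\RA=\{\exists t\in[H]:\ s_t\in\G\text{ and }s_i\in\K\setminus\G\text{ for all }i<t\}.
\]
A general policy may randomize and use the whole history. A Markov policy is a sequence of randomized rules $\pi_t(\cdot\mid s_t)$. Let $V^*_H$ and $\VM_H$ be the optimal values of
\[
\sup_\pi\ \E^\pi[r(s_H)]\quad\text{s.t.}\quad P^\pi(\RA)\ge\delta
\]
over general and Markov policies, respectively. The price is $\Delta_H=V_H^*-\VM_H$. We call $s$ a \emph{decision state} if $P(\cdot\mid s,a)$ depends on $a$.

We work in a class of instances for which more time never hurts.
\begin{assumption}\label{ass}
\begin{enumerate}
\item The sets $\St$ and $\A$ are finite, and all data are rational.
\item Goal states and states with positive reward are absorbing.
\item For some horizon, some policy satisfies $P^\pi(\RA)>\delta$.
\end{enumerate}
\end{assumption}
By Points (1) and (3), the standing assumption of \cite{ni} holds at every large horizon. By Point (2), prolonging a policy preserves feasibility and does not reduce its reward. Hence $V_H^*$ and $\VM_H$ increase to limits $V^*_\infty$ and $\VM_\infty$. The first limit is the value of a multi-objective reachability problem on the augmented state space, which a linear program computes \cite{etessami}.

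\begin{prob}\label{prob}
Given an instance satisfying Assumption \ref{ass}, approximate the limiting price $\Delta_\infty=V^*_\infty-\VM_\infty$.
\end{prob}

Two elementary facts, proved in Appendix \ref{app:basic}, mark the limits of any negative answer. Call a horizon together with a rational Markov policy an \emph{$\varepsilon$-solution} if $P^\pi(\RA)\ge\delta-\varepsilon$ and $\E^\pi[r(s_H)]\ge\VM_\infty-\varepsilon$.

\begin{proposition}\label{prop:basic}
Let Assumption \ref{ass} hold.
\begin{enumerate}
\item At every feasible horizon, $0\le\Delta_H\le1-\delta$.
\item There is an algorithm that computes an $\varepsilon$-solution for any rational $\varepsilon>0$ whenever $u_T:=\max_\pi P^\pi(s_0,\dots,s_T\in\K\setminus\G)$ tends to zero.
\end{enumerate}
\end{proposition}

\subsection{Systems with one decision state}
\begin{example}[{\cite[Example 2.3]{ni}}]\label{ex}
The initial state $s^0$ moves to $s^1$ or $s^2$ with equal probability, and both lead to $s^3$. There the controller chooses between the goal $s^4$ and the state $s^5$. The unsafe states are $s^2$ and $s^5$, the reward is $\mathbf{1}_{\{s^5\}}$, and $\delta=0.4$. The optimal value is $0.6$. A feasible Markov policy chooses $s^4$ with probability at least $0.8$, so the Markov value is $0.2$.\footnote{The value printed in \cite{ni} is $0.1$. The difference does not affect the conclusion drawn there.}
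\end{example}

A \emph{corridor instance} has the same six states, unsafe states, goal and reward, with $s^4$ and $s^5$ absorbing. In addition, it has a deterministic path of safe states $c^m\to\dots\to c^1\to c^0$, where $c^0=s^3$. The state $s^0$ moves to $s^1$ with probability $\mu$ and to $s^2$ otherwise. Each of $s^1,s^2$ moves to a random point of the corridor. Each action at $s^3$ is a distribution on $\{c^0,\dots,c^m,s^4,s^5\}$, and actions have no effect elsewhere; see Figure \ref{fig}. The only relevant information that a Markov policy lacks is the outcome of the first transition.

\begin{figure}[h]
\centering
\begin{tikzpicture}[>=latex,n/.style={draw,circle,thick,minimum size=8mm,inner sep=0pt}]
\node[n] (s0) at (0,0) {$s^0$};
\node[n] (s1) at (1.6,0.7) {$s^1$};
\node[n,fill=black!20] (s2) at (1.6,-0.7) {$s^2$};
\node[draw,thick,rounded corners,minimum height=8mm] (c) at (4.4,0) {$c^m\to\dots\to c^1$};
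\node[n] (s3) at (7.2,0) {$s^3$};
\node[n,double] (s4) at (8.9,0.7) {$s^4$};
\node[n,fill=black!20] (s5) at (8.9,-0.7) {$s^5$};
\draw[->] (s0)--node[above]{$\mu$}(s1);
\draw[->] (s0)--(s2);
\draw[->] (s1)--(c);
\draw[->] (s2)--(c);
\draw[->] (c)--(s3);
\draw[->,dashed] (s3)--(s4);
\draw[->,dashed] (s3)--(s5);
\draw[->,dashed] (s3) to[bend right=50] (c);
\end{tikzpicture}
\caption{A corridor instance. Unsafe states are shaded, and controlled transitions are dashed.}
\label{fig}
\end{figure}

\section{Encoding a probabilistic automaton in a corridor}\label{sec:construction}
A probabilistic automaton has a finite state set $Q$, an initial state $q_0$, accepting states $F\subset Q$, and a rational stochastic matrix $T_\sigma$ for each letter $\sigma$ of a finite alphabet $\Sigma$. For $w=\sigma_1\cdots\sigma_k$, let $\alpha_w=T_{\sigma_1}\cdots T_{\sigma_k}\mathbf{1}_F$. The \emph{value} of the automaton is $v=\sup_{w\in\Sigma^*}\alpha_w(q_0)$. We use the following known result.

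\begin{theorem}[{\cite{gimbert,fijalkow}; see also \cite[Section 11.3]{rote}}]\label{thm:pfa}
No algorithm, given a probabilistic automaton with $v=1$ or $v\le1/2$, decides which case holds.
\end{theorem}

Running $k$ independent copies and accepting when all of them accept replaces $v$ by $v^k$. Thus $1/2$ may be replaced by $2^{-k}$. We may also assume $v>0$, since this is decided by a graph search.

Fix an automaton with $n$ states and $v>0$, and rationals $\mu\in(0,1)$ and $\kappa\in(0,1]$. We add two letters and put $\hat\Sigma=\Sigma\cup\{\#,\top\}$.

\subsection{Patterns of time slots}
Let $L>4n$ be even. We divide the positions $[L-1]$ into three kinds. Position $L/2$ is the \emph{hole}. The last $2n$ positions are the \emph{lanes}, named $\ell^+(q)$ and $\ell^-(q)$ for $q\in Q$. All other positions are \emph{anchors}.

For each $\sigma\in\hat\Sigma$ we will partition the anchors into two sets $S_\sigma^+$ and $S_\sigma^-$. A \emph{frame} is a triple $f=(B,\sigma,e)$, consisting of a start time $B\ge0$, a letter $\sigma\in\hat\Sigma$ and a sign $e$. We write
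\[
S(f)=B+S^e_\sigma,\qquad \ell(f,q)=B+\ell^e(q),\qquad \bar f=(B,\sigma,-e).
\]

\begin{lemma}\label{lem:patterns}
One can compute $L$ and the partitions so that:
\begin{enumerate}
\item $0\in S_\sigma^+$ and $1\in S_\sigma^-$ for every $\sigma$;
\item if the starts of $f$ and $f'$ differ by at most $L/2$ and $S(f)\cap S(f')=\emptyset$, then $f'=\bar f$.
\end{enumerate}
\end{lemma}
Random partitions have these properties for large $L$; see Appendix \ref{app:patterns}. Next, find a word $w_0$ with $\alpha_{w_0}(q_0)>0$ and set
\begin{equation}\label{eq:constants}
b=\kappa\,\alpha_{w_0}(q_0),\qquad C=(2L)^{6L},\qquad \tau=\frac{b}{8L},\qquad \eta=\frac{\tau}{2LC},\qquad \lambda=\frac{\eta}{48LC}.
\end{equation}
Note that $0<b\le\kappa v$. Of these constants, only $\lambda$ appears in the instance.

\subsection{The instance}
The corridor has length $m=2L-2$. To \emph{return at time $u$}, after an action at time $t$, means to move to $c^{u-t-1}$. The state $s^1$ moves to $c^j$ with $j$ uniform in $S_\top^+$, and $s^2$ does the same with $S_\top^-$. The first visit to $s^3$ is therefore uniform in $2+S_\top^+$ or $2+S_\top^-$.

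The actions are the triples $(i,\sigma,e)$, where $i$ is any position \emph{other than the hole}, $\sigma\in\hat\Sigma$, and $e$ is a sign. When taken at time $t$, this action has the \emph{target}
\[
f=(t-i+L,\ \sigma,\ e),
\]
whose start lies in $(t,t+L]$. With probability $1-\lambda$, the process returns at a uniformly random time in $S(f)$. With probability $\lambda$, it follows the table below.
\begin{center}
\begin{tabular}{lll}
\toprule
Position $i$ & Letter $\sigma$ & Outcome\\
\midrule
anchor & in $\Sigma$ & return at a uniformly random time in $S(f)$\\
anchor & $\#$ or $\top$ & return at time $\ell(f,q_0)$\\
$\ell^+(q)$ or $\ell^-(q)$ & in $\Sigma$ & return at time $\ell(f,q')$, where $q'\sim T_\sigma(q,\cdot)$\\
$\ell^+(q)$ or $\ell^-(q)$ & $\#$ & if $q\in F$ and $e=-$, move to $s^5$; otherwise move\\
 & & to $s^4$ with probability $\kappa$ and to $s^5$ with probability $1-\kappa$\\
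$\ell^+(q)$ or $\ell^-(q)$ & $\top$ & move to $s^4$\\
\bottomrule
\end{tabular}
\end{center}
Every delay has the form $L-i+j\in[1,2L-1]$ and does not depend on $t$, so the kernel is time-invariant.

The action $(i,\sigma,e)$ amounts to a claim that the current time is position $i$ of a block and that the current letter is $\sigma$. The system does not check this claim, since every action is available at every time.

\section{The price of Markov policies}\label{sec:analysis}
For a horizon and a Markov policy, let $g_1$ and $g_2$ be the probabilities of $s_H=s^4$ given $s_1=s^1$ and $s_1=s^2$, respectively. Then
\begin{equation}\label{eq:g}
P^\pi(\RA)=\mu g_1,\qquad \E^\pi[r(s_H)]\le1-\mu g_1-(1-\mu)g_2 .
\end{equation}
A good policy makes $g_1$ large and $g_2$ small. We show that the supremum of $g_1-g_2$ is exactly $\kappa v$.

\subsection{Policies that simulate the automaton}
\begin{proposition}\label{prop:lower}
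For every $w\in\Sigma^*$ and $\beta>0$, there are a horizon and a deterministic Markov policy with the following properties. The process is absorbed with the same probability, at least $1-\beta$, from $s^1$ and from $s^2$. Given absorption, it is at $s^4$ with probability $\kappa$ from $s^1$ and $\kappa(1-\alpha_w(q_0))$ from $s^2$. If $\kappa<1$, the policy can be prolonged so that $g_1\ge\kappa$.
\end{proposition}
\begin{proof}
Take letters $\sigma_0=\top,\sigma_1,\dots,\sigma_N$, and put $B_k=2+kL$ and $H=B_N$. In block $k$, give the sign $e$ to the anchors in $S^e_{\sigma_k}$ and to the lanes $\ell^e(q)$. At time $B_k+i$, play $(i,\sigma_{k+1},e)$, where $e$ is the sign of $i$ in block $k$. Play arbitrarily at the remaining times.

Until it is absorbed, a trajectory visits $s^3$ once per block. Its sign is always $+$ if it came from $s^1$, and always $-$ if it came from $s^2$. Its transitions among anchors and lanes, and its absorption time, have a law that does not depend on the sign.

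Choose $\sigma_1\cdots\sigma_N=(\#w)^j\#$. A trajectory is absorbed only if it enters the lane of $q_0$ at one $\#$ and stays in the lanes until the next. At each step it stays with probability $\lambda$, whatever its lane. Its automaton state at absorption is therefore accepting with probability $\alpha_w(q_0)$. This gives the two conditional probabilities.

In any block, a trajectory that has not been absorbed is at an anchor with probability at least $1-\lambda$. From an anchor, the letters $\#w\#$ absorb it with probability $\lambda^{|w|+2}$. Hence the absorption probability tends to one as $j\to\infty$.

Finally, append copies of $\top$. They absorb only into $s^4$, and the fraction of the remaining probability that they absorb tends to one. Once this fraction reaches $\kappa$, we have $g_1\ge\kappa$.
\end{proof}

\subsection{No Markov policy does better}
\begin{proposition}\label{prop:upper}
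For every horizon and every randomized Markov policy, $g_1-g_2\le\kappa v$.
\end{proposition}
This is the main technical step, and its proof is in Appendix \ref{app:upper}. The idea is as follows. Let $x_t$ be the probability of reaching the goal from $s^3$ at time $t$. Up to an error $\lambda$, each $x_t$ is an average of later values. Near a time at which $x$ oscillates most, a nearly maximal value can thus only be an average of nearly maximal values, and likewise for minimal values. This gives two disjoint families of patterns. Lemma \ref{lem:patterns} forces them to interlock, and the hole forces their period to be exactly $L$. Consequently, all anchors in a block state their true positions and agree on one letter, and lanes lose by deviating. The recursion for $x$ is then dominated by that of the automaton.

\subsection{Main result}
We can now compute the limiting price.

\begin{theorem}\label{thm:main}
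Given rationals $0<\delta<\mu<1$ and a probabilistic automaton of value $v>0$, one can compute a corridor instance with threshold $\delta$ that satisfies Assumption \ref{ass} and
\[
V_\infty^*=1-\delta,\qquad \Delta_\infty=\frac{\delta(1-\mu)}{\mu}\,(1-v).
\]
\end{theorem}
With the parameters $\mu=0.5$ and $\delta=0.4$ of Example \ref{ex}, the optimal value remains $0.6$ and the Markov value becomes $0.2+0.4v$. The example itself corresponds to $v=0$.

\begin{proof}
Use the instance of Section \ref{sec:construction} with $\kappa=\delta/\mu<1$, and fix $q\in F$. Repeating the action $(\ell^+(q),\top,+)$ leads almost surely to $s^4$. Its success probability tends to $\mu>\delta$, so Assumption \ref{ass} holds. Repeating $(\ell^+(q),\#,-)$ leads almost surely to $s^5$.

Let $\kappa'\in(\kappa,1)$. A general policy can commit to the first of these actions with probability $\kappa'$ after $s^1$, and to the second in all other cases. It is feasible for large $H$, and its reward tends to $1-\mu\kappa'$. No feasible policy earns more than $1-\delta$, because success and reward exclude each other. Thus $V_\infty^*=1-\delta$.

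By \eqref{eq:g} and Proposition \ref{prop:upper}, every Markov policy satisfies
\begin{equation}\label{eq:tradeoff}
\E^\pi[r(s_H)]\le1-P^\pi(\RA)/\mu+(1-\mu)\kappa v .
\end{equation}
Hence $\VM_\infty\le1-\kappa+(1-\mu)\kappa v$. The prolonged policy of Proposition \ref{prop:lower} is feasible and earns at least
\[
(1-\beta)\bigl(1-\kappa+(1-\mu)\kappa\,\alpha_w(q_0)\bigr).
\]
Taking the supremum over $w$ and $\beta$ gives $\VM_\infty=1-\kappa+(1-\mu)\kappa v$. Subtracting this from $1-\mu\kappa$ proves the formula.
\end{proof}

The next corollary answers Problem \ref{prob}. By Proposition \ref{prop:basic}, the gap in its first point cannot be widened beyond $1-\delta$.

\begin{corollary}\label{cor:undec}
Fix rationals $\delta\in(0,1)$ and $0<\varepsilon<\delta(1-\delta)/(1+\delta)$. Consider corridor instances with threshold $\delta$ that satisfy Assumption \ref{ass} and $V^*_\infty=1-\delta$.
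\begin{enumerate}
\item No algorithm distinguishes $\Delta_\infty=0$ from $\Delta_\infty\ge1-\delta-\varepsilon$.
\item No total computable function of the instance returns, whenever $\Delta_\infty=0$, a horizon $H$ with $\VM_H>\varepsilon$.
\item No randomized algorithm returns an $\varepsilon$-solution with probability at least $2/3$ on every instance. This holds even if it has both the model and unlimited sampled trajectories.
\end{enumerate}
\end{corollary}
\begin{proof}
The bound on $\varepsilon$ says that $\varepsilon/\delta<1-\delta-\varepsilon$. We can therefore choose $\mu>\delta$ close to $\delta$, and $k$ large, so that
\[
1-\delta/\mu+2^{-k}\le\varepsilon,\qquad 1-(\delta-\varepsilon)/\mu+2^{-k}<1-\delta-\varepsilon .
\]
Apply Theorem \ref{thm:main} to an automaton with $v=1$ or $0<v\le2^{-k}$. In the first case $\VM_\infty=1-\delta$, and in the second $\VM_\infty\le\varepsilon$. Theorem \ref{thm:pfa} gives Point (1). For a given $H$, the inequality $\VM_H>\varepsilon$ is a sentence in the decidable first-order theory of the reals. This gives Point (2).

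For Point (3), test whether the returned policy has success probability at least $\delta-\varepsilon$ and reward at least $1-\delta-\varepsilon$. If $v=1$, every $\varepsilon$-solution passes. If $v\le2^{-k}$, no Markov policy passes, by \eqref{eq:tradeoff}. Trajectories can be simulated from the model, so this is a randomized procedure that separates the two cases with probability at least $2/3$. Enumerate its halting computations until one answer has total probability above $1/2$. The result is a deterministic procedure, which contradicts Theorem \ref{thm:pfa}.
\end{proof}

The construction also strengthens the theorem from which we started. Call a state $q$ of an automaton \emph{input-dependent} if the row $T_\sigma(q,\cdot)$ depends on $\sigma$.

\begin{corollary}\label{cor:rows}
Consider probabilistic automata whose accepting states are absorbing, and fix $\varepsilon\in(0,1/2)$. With two input-dependent states, no algorithm distinguishes value $1$ from value at most $1/2+\varepsilon$. With at most one, the value is computable in polynomial time.
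\end{corollary}
\begin{proof}
Take the instance of Section \ref{sec:construction} with $\mu=1/2$ and $\kappa=1$. Add to the state a label $1$ or $2$ that records the first transition. Regard the actions as letters, and accept at $(s^4,1)$ and $(s^5,2)$. Only the two copies of $s^3$ are input-dependent, and words correspond to deterministic Markov policies. A word is accepted with probability at most $(g_1+1-g_2)/2$. By Propositions \ref{prop:lower} and \ref{prop:upper}, the new automaton has value $(1+v)/2$, and Theorem \ref{thm:pfa} applies.

With one input-dependent state, words correspond to the deterministic Markov policies of the underlying fully observed MDP. The value is then a maximal reachability probability, which a linear program computes.
\end{proof}

\paragraph{Discussion:}
The formula of Theorem \ref{thm:main} also holds for each half of the specification alone. For pure reachability, take $\K=\St$, $\G=\{s^2,s^4\}$ and the threshold $\delta+1-\mu$. This leaves the feasible policies unchanged. For pure invariance of $\St\setminus\{s^2,s^5\}$, let $g_1,g_2$ and $x_t$ denote probabilities of avoiding $s^5$. The proof in Appendix \ref{app:upper} then applies with $x_t=1$ in place of $x_t=0$ for $t\ge H$.

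These results concern a growing horizon and the unaugmented state. At a fixed horizon, $\VM_H$ is computable, and the guarantees of \cite{ni} are stated for augmented policies. State augmentation thus does more than recover lost reward: it turns an undecidable problem into a linear program.

\section{Conclusions and future directions}\label{sec:conclusion}
A longer horizon can recover all of the reward that a Markov policy loses under a reach-avoid constraint, or almost none of it. No algorithm can tell which, even with one decision state and one missing bit.

In our instances, the number of actions grows with the automaton. We do not know whether one decision state with two actions already gives undecidability. It is also open whether the limiting price is computable when all transitions are deterministic, so that randomness comes only from the policy.

\begin{thebibliography}{99}
\bibitem{blondel} V.~D. Blondel and V. Canterini. 2003. Undecidable problems for probabilistic automata of fixed dimension. \emph{Theory of Computing Systems} 36.
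\bibitem{bovy} E.~M. Bovy, C. Probine, M. Suilen, U. Topcu, and N. Jansen. 2026. On the complexity gap between POMDPs and multi-environment POMDPs. arXiv:2610.15010.
\bibitem{condon} A. Condon and R.~J. Lipton. 1989. On the complexity of space bounded interactive proofs. In \emph{FOCS}.
\bibitem{cordiano} F. Cordiano, K. He, and B. De Schutter. 2026. Learning-based stochastic optimal control with infinite-horizon probabilistic constraints. arXiv:2608.01151.
\bibitem{etessami} K. Etessami, M. Kwiatkowska, M.~Y. Vardi, and M. Yannakakis. 2008. Multi-objective model checking of Markov decision processes. \emph{Logical Methods in Computer Science} 4(4).
\bibitem{fijalkow} N. Fijalkow. 2017. Undecidability results for probabilistic automata. \emph{ACM SIGLOG News} 4(4).
\bibitem{freivalds} R. Freivalds. 1981. Probabilistic two-way machines. In \emph{MFCS}.
\bibitem{gimbert} H. Gimbert and Y. Oualhadj. 2010. Probabilistic automata on finite words: Decidable and undecidable problems. In \emph{ICALP}.
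\bibitem{golomb} S.~W. Golomb, B. Gordon, and L.~R. Welch. 1958. Comma-free codes. \emph{Canadian Journal of Mathematics} 10.
\bibitem{madani} O. Madani, S. Hanks, and A. Condon. 2003. On the undecidability of probabilistic planning and related stochastic optimization problems. \emph{Artificial Intelligence} 147.
\bibitem{mundhenk} M. Mundhenk, J. Goldsmith, C. Lusena, and E. Allender. 2000. Complexity of finite-horizon Markov decision process problems. \emph{Journal of the ACM} 47(4).
\bibitem{ni} T. Ni and M. Kamgarpour. 2024. A learning-based approach to stochastic optimal control under reach-avoid constraint. arXiv:2412.16561.
\bibitem{ono} M. Ono, M. Pavone, Y. Kuwata, and J. Balaram. 2015. Chance-constrained dynamic programming with application to risk-aware robotic space exploration. \emph{Autonomous Robots} 39.
\bibitem{rote} G. Rote. 2024. Probabilistic finite automaton emptiness is undecidable. arXiv:2405.03035.
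\bibitem{schmid23} N. Schmid, M. Fochesato, S.~H.~Q. Li, T. Sutter, and J. Lygeros. 2023. Computing optimal joint chance constrained control policies. arXiv:2312.10495.
\bibitem{schmid24} N. Schmid, M. Fochesato, T. Sutter, and J. Lygeros. 2024. Joint chance constrained optimal control via linear programming. \emph{IEEE Control Systems Letters}.
\bibitem{schmid26} N. Schmid, J. Miller, T. Zeller, M. Fochesato, T. Sutter, and J. Lygeros. 2026. Joint chance constrained safe-optimal control. arXiv:2606.30829.
\bibitem{tsai} Y.~C. Tsai, K. Phalakarn, S. Akshay, and I. Hasuo. 2025. Chance and mass interpretations of probabilities in Markov decision processes. arXiv:2506.10377.
\bibitem{wits} H.~S. Witsenhausen. 1968. A counterexample in stochastic optimum control. \emph{SIAM Journal on Control} 6(1).
\end{thebibliography}

\appendix
\section{Proofs}
\subsection{Proof of Proposition \ref{prop:basic}}\label{app:basic}
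\begin{proof}
For Point (1), take an optimal policy that is Markov on the augmented space; one exists because the augmented problem is a finite constrained MDP \cite{schmid24,ni}. Apply everywhere the rule that it uses while the specification is undecided. The resulting Markov policy can be coupled with the optimal one until the first exit from $\K\setminus\G$. Their success events then coincide, and on success so do their terminal states, since goal states are absorbing. The remaining event has probability at most $1-\delta$, and the loss on it is at most one.

For Point (2), let $r^\infty(s)$ be the limiting optimal reward from $s$ without the constraint, which a linear program computes. By dynamic programming, find $T\ge1$ with $u_T\le\varepsilon/2$. Any feasible Markov policy, prolonged if necessary, succeeds by time $T$ with probability at least $\delta-\varepsilon/2$. Its reward is at most $\E[r^\infty(s_T)]$.

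Changing each of the first $T$ rules by at most $\varepsilon/(2T)$ in total variation changes this probability and this expectation by at most $\varepsilon/2$. Over a finite rational grid of that mesh, maximize $\E[r^\infty(s_T)]$ subject to success by time $T$ with probability at least $\delta-\varepsilon$. The maximum is at least $\VM_\infty-\varepsilon/2$. Now append an unconstrained optimal Markov policy whose horizon is long enough to come within $\varepsilon/2$ of $r^\infty$ at every state.
\end{proof}

\subsection{Proof of Lemma \ref{lem:patterns}}\label{app:patterns}
\begin{proof}
Assign positions $0$ and $1$ as required. For each letter and each other anchor, choose the sign by an independent fair coin. Point (2) is immediate for frames with the same start and the same letter.

Otherwise, fix $(\sigma,e)$, $(\sigma',e')$ and a shift $|d|\le L/2$, with $d\ne0$ or $\sigma\ne\sigma'$. Only $2n+3$ positions have no coin. So there are at least $L/2-4n-6$ positions $j$ such that both $j$ and $j-d$ have coins. For each of them, the event that $j\in S_\sigma^e$ and $j-d\in S_{\sigma'}^{e'}$ involves two distinct coins and has probability $1/4$. Each such event shares a coin with at most two others, so at least a third of them can be chosen mutually independent. By a union bound, Point (2) fails with probability at most
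\[
4|\hat\Sigma|^2(L+1)(3/4)^{(L/2-4n-6)/3}.
\]
This is below one for large $L$. An exhaustive search therefore finds suitable $L$ and partitions.
\end{proof}

\subsection{Proof of Proposition \ref{prop:upper}}\label{app:upper}
A randomized Markov policy can be executed by drawing its actions at $s^3$ for all times independently in advance. Both $g_1$ and $g_2$ are averages over this same draw. It therefore suffices to treat a deterministic sequence of actions.

Let $x_t$ be the probability of $s_H=s^4$ when starting from $s^3$ at time $t$, and put $x_t=0$ for $t\ge H$. Assign the action $(0,\top,+)$, which never absorbs, to all times $t\ge H$. Write $f_t$ for the target of the action at time $t$, and $x(f)$ for the average of $x$ over $S(f)$. For all $t\ge0$,
\begin{equation}\label{eq:rec}
x_t=(1-\lambda)\,x(f_t)+\lambda z_t,\qquad S(f_t)\subset(t,t+2L),
\end{equation}
where $z_t\in[0,1]$ is the value of the outcome in the table. In particular, $|x_t-x(f_t)|\le\lambda$. Define
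\[
D(f)=x(f)-x(\bar f),\qquad d_f(q)=x_{\ell(f,q)}-x_{\ell(\bar f,q)},
\]
\[
D^*=\max_fD(f),\qquad \Omega=\max_{|s-u|<2L}(x_s-x_u).
\]
The maxima exist because $x$ is eventually constant. Since $g_1-g_2=D(2,\top,+)$, it suffices to prove $D^*\le\kappa v$. For the rest of this section, suppose to the contrary that $D^*>\kappa v$. Then
\begin{equation}\label{eq:contra}
\Omega\ge D^*>b .
\end{equation}

We first study a single window $J=[t,t+6L]$. Let $\overline x$ and $\underline x$ be the maximum and minimum of $x$ on $J$. The values on $[t+6L,t+8L)$ lie in an interval of length $\Omega$. By \eqref{eq:rec}, each step backwards in time enlarges this interval by at most $\lambda$ at either end. Hence
\begin{equation}\label{eq:drift}
\overline x-\underline x\le\Omega+12L\lambda .
\end{equation}
For $s\in[t,t+4L]$, the set $S(f_s)$ lies in $J$ and has at most $L$ elements. So for every $u\in S(f_s)$,
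\begin{equation}\label{eq:avg}
\underline x-\lambda+\frac{x_u-\underline x}{L}\ \le\ x_s\ \le\ \overline x+\lambda-\frac{\overline x-x_u}{L}.
\end{equation}
Given a tolerance $\xi$, put
\[
\Hi=\{s\in J:\overline x-x_s\le\xi(2L)^{s-t}\},\qquad
\Lo=\{s\in J:x_s-\underline x\le\xi(2L)^{s-t}\}.
\]
A frame $f$ is \emph{high} if $S(f)\subset\Hi$, and \emph{low} if $S(f)\subset\Lo$. A time $B$ is \emph{full} if it is the start of a high frame $f$ such that $\bar f$ is low. In that case $B+i\in\Hi\cup\Lo$ for every anchor $i$.

\begin{lemma}\label{lem:local}
Suppose $\overline x-\underline x\ge\Omega-\eta$ and $\lambda\le\xi\le2L\eta$.
\begin{enumerate}
\item Values on $\Hi$ are within $\xi C\le\tau$ of $\overline x$, and values on $\Lo$ are within $\xi C$ of $\underline x$. The two sets are disjoint.
\item If $s\le t+4L$ lies in $\Hi$, then $f_s$ is high.
\item If a high frame starts at $B<t+4L$, then a high frame starts in $(B,B+L+1]$.
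\item If a low frame starts at $B\le t+4L$ and a high frame starts no later, then $B$ is full.
\item Let $f$ be high and $\bar f$ low, and let $f'$ start within $L/2$ of the start of $f$. If $S(f')$ misses $\Lo$, then $f'=f$. If it misses $\Hi$, then $f'=\bar f$.
\end{enumerate}
Points (2)--(4) also hold with the roles of $\Hi$ and $\Lo$ exchanged.
\end{lemma}
\begin{proof}
Point (1) follows from \eqref{eq:constants} and $\overline x-\underline x>b-\eta>2\tau$.

For Point (2), let $u\in S(f_s)$. Since $u>s$ and $\lambda\le\xi$, inequality \eqref{eq:avg} gives
\[
\overline x-x_u\le L\bigl(\xi(2L)^{s-t}+\lambda\bigr)\le\xi(2L)^{u-t}.
\]

For Point (3), a frame starting at $B$ contains $B$ or $B+1$, by Lemma \ref{lem:patterns}. Apply Point (2) to that time.

For Point (4), iterate Point (3) until a high frame starts at or after $B$. Consecutive starts differ by at most $L+1$ and $L$ is even, so one of them is within $L/2$ of $B$. This high frame is disjoint from the low frame, and Lemma \ref{lem:patterns} shows that the two are opposite.

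Point (5) is Lemma \ref{lem:patterns} applied to $f'$ and $\bar f$, or to $f'$ and $f$. The exchanged statements follow from the other inequality in \eqref{eq:avg}.
\end{proof}

The next lemma shows that a frame nearly attains the largest oscillation.

\begin{lemma}\label{lem:seed}
$D^*\ge\Omega-\eta/2$.
\end{lemma}
\begin{proof}
Choose $s,u$ with $|s-u|<2L$ and $x_s-x_u=\Omega$. Use the window with $t=\min\{s,u\}$ and $\xi=12L\lambda$. Lemma \ref{lem:local} applies, and \eqref{eq:drift} gives $s\in\Hi$ and $u\in\Lo$.

By Point (2), a high frame and a low frame both start before $t+3L$. By Point (3), a low frame starts at some $B\in[t+3L,t+4L]$. By Point (4), $B$ is full. The corresponding high frame $f$ satisfies
\[
D(f)\ge\overline x-\underline x-2\xi C\ge\Omega-\eta/2 .\qedhere
\]
\end{proof}

We now show that any such frame performs one step of the automaton.

\begin{lemma}\label{lem:step}
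Let $f$ start at $B$, with $D(f)\ge\Omega-\eta$. There is a frame $f'=(B+L,\sigma',e')$ such that, if $\sigma'\in\Sigma$,
\begin{equation}\label{eq:letter}
D(f)=D(f'),\qquad d_f\le(1-\lambda)D(f')\mathbf{1}_Q+\lambda\,T_{\sigma'}d_{f'},
\end{equation}
and, if $\sigma'\in\{\#,\top\}$,
\begin{equation}\label{eq:end}
D(f)=(1-\lambda)D(f')+\lambda\,d_{f'}(q_0),\qquad d_f\le(1-\lambda)D(f')\mathbf{1}_Q+\lambda\kappa\,\mathbf{1}_F .
\end{equation}
\end{lemma}
\begin{proof}
Use the window with $t=B$ and $\xi=2L\eta$. Lemma \ref{lem:local} applies because $\overline x-\underline x\ge D(f)$. By \eqref{eq:drift},
\[
\bigl(\overline x-x(f)\bigr)+\bigl(x(\bar f)-\underline x\bigr)\le\eta+12L\lambda\le2\eta .
\]
Each bracket is an average of at most $L$ nonnegative terms, so each term is at most $\xi$. Thus $f$ is high, $\bar f$ is low, and $B$ is full.

\emph{Step 1: the period is $L$.} Let $B_1\in\{B,B+L\}$ be full. The time $B_1$ lies in $\Hi\cup\Lo$, so its target is high or low. This target starts at some $B_2\in(B_1,B_1+L]$, and $B_2$ is full by Point (4). If $B_2-B_1\le L/2$, Point (5) would give $B_2=B_1$, which is false.

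Suppose $L/2<B_2-B_1<L$, and let $s=B_2-L/2$. Then $s-B_1\in(0,L/2)$ is an anchor, so $f_s$ is high or low. Its start lies in $(s,s+L]$, hence within $L/2$ of $B_2$. By Point (5), it starts exactly at $B_2$. The action at time $s$ then has position $L/2$, but no such action exists. Therefore $B_2=B_1+L$. Applying this twice shows that $B$, $B+L$ and $B+2L$ are full.

Let $f'=(B+L,\sigma',e')$ be high with $\bar f'$ low.

\emph{Step 2: the targets.} Let $s=B+i$ with $i\in[L-1]$. The target $f_s$ starts strictly between $B$ and $B+2L$, so it starts within $L/2$ of one of the three full times. If $S(f_s)$ misses $\Lo$ or $\Hi$, Point (5) shows that it starts at that full time, which must be $B+L$. Point (5) also identifies its letter and sign. We obtain
\begin{equation}\label{eq:honest}
\begin{aligned}
S(f_s)\cap\Lo=\emptyset&\ \Longrightarrow\ \text{the action at time $s$ is }(i,\sigma',e'),\\
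S(f_s)\cap\Hi=\emptyset&\ \Longrightarrow\ \text{the action at time $s$ is }(i,\sigma',-e').
\end{aligned}
\end{equation}

\emph{Step 3: anchors.} By Point (2), the first line of \eqref{eq:honest} applies to every $s\in S(f)$, and the second to every $s\in S(\bar f)$. Substituting the first two rows of the table into \eqref{eq:rec} gives the two formulas for $D(f)$.

\emph{Step 4: lanes.} Let $s=\ell(f,q)=B+i$. The action $(i,\sigma',e')$ would give $x_s$ a value of at least $x(f')-\lambda\ge\overline x-2\tau$. If a different action is used, then by \eqref{eq:honest} the set $S(f_s)$ contains some $u\in\Lo$. For this time, $\overline x-x_u\ge b-\eta-\tau\ge b/2$, and \eqref{eq:avg} gives
\[
x_s\le\overline x+\lambda-\frac{b}{2L}\le\overline x-3\tau .
\]
In either case, $x_{\ell(f,q)}$ is at most the value of the action with the true position, the letter $\sigma'$ and the sign $e'$. Symmetrically, $x_{\ell(\bar f,q)}$ is at least the value of the action with the true position, the letter $\sigma'$ and the sign $-e'$.

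Subtract these two bounds. The first terms in \eqref{eq:rec} differ by $(1-\lambda)D(f')$. The outcomes in the table differ by $(T_{\sigma'}d_{f'})(q)$ if $\sigma'\in\Sigma$, by $\pm\kappa\mathbf{1}_F(q)$ if $\sigma'=\#$, and by $0$ if $\sigma'=\top$. This proves the bounds on $d_f$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
Choose $f^0$ with $D(f^0)=D^*$. As long as $D(f^k)\ge\Omega-\eta$, let $f^{k+1}$ be the frame given by Lemma \ref{lem:step}. The starts increase, $D$ vanishes on frames that start after $H$, and $\Omega-\eta>0$ by \eqref{eq:contra}. So there is a first index $N$ with $D(f^N)<\Omega-\eta$. By Lemma \ref{lem:seed}, $N\ge1$.

Put $\theta=\max\{\kappa v,\ \Omega-\eta+\lambda\}$. Let $\Phi\subset\mathbb{R}^Q$ be the convex hull of $\theta\mathbf{1}_Q$ and the vectors $\kappa\alpha_w$ for $w\in\Sigma^*$. Then $\kappa\mathbf{1}_F\in\Phi$, and $T_\sigma\Phi\subset\Phi$ for all $\sigma\in\Sigma$. Moreover, $\varphi(q_0)\le\theta$ for all $\varphi\in\Phi$. We claim that, for $k=N-1,\dots,0$,
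\[
D(f^k)\le\theta\qquad\text{and}\qquad d_{f^k}\le\varphi_k\ \text{ for some }\varphi_k\in\Phi .
\]

For $k=N-1$, all entries of $d_{f^N}$ are at most one. Hence \eqref{eq:letter} and \eqref{eq:end} bound $D(f^{N-1})$ and every entry of $d_{f^{N-1}}$ by $\Omega-\eta+\lambda$. We take $\varphi_{N-1}=\theta\mathbf{1}_Q$.

Assume the claim for $k+1$, and let $\sigma'$ be the letter of $f^{k+1}$. Both $D(f^{k+1})$ and $d_{f^{k+1}}(q_0)$ are at most $\theta$, so $D(f^k)\le\theta$. For the second bound, take
\[
\varphi_k=\begin{cases}
(1-\lambda)\theta\mathbf{1}_Q+\lambda\,T_{\sigma'}\varphi_{k+1},&\sigma'\in\Sigma,\\
(1-\lambda)\theta\mathbf{1}_Q+\lambda\kappa\,\mathbf{1}_F,&\sigma'\in\{\#,\top\}.
\end{cases}
\]
This vector lies in $\Phi$, and it dominates $d_{f^k}$ by \eqref{eq:letter} or \eqref{eq:end}. The claim follows.

Thus $D^*\le\theta$. By Lemma \ref{lem:seed}, $D^*\ge\Omega-\eta/2>\Omega-\eta+\lambda$. Therefore $D^*\le\kappa v$, which contradicts our supposition and completes the proof.
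\end{proof}

\end{document}
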